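# A short analysis of greedy algorithms for the metric maximum clustering problem with given cluster sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a complete graph with metric edge weights, we seek disjoint clusters of prescribed sizes whose internal edges have maximum total weight. Hassin and Rubinstein proved that a greedy algorithm attains $\frac38$ of the optimum when the sizes are divisible by 4, and a ratio tending to $\frac38$ for other large sizes. We derive both bounds, for their algorithm, from a short count of edges. The same method shows that a different greedy rule attains $\frac12$ of the optimum with no restriction on the sizes.

*Keywords:* Approximation algorithms; Maximum clustering; Greedy matching

## 1. Introduction

This note concerns the METRIC MAXIMUM CLUSTERING PROBLEM WITH GIVEN CLUSTER SIZES. An instance is a complete graph $G=(V,E)$ on $n$ vertices, non-negative edge weights $w$ obeying the triangle inequality, and integers $c_1\ge\cdots\ge c_p\ge1$ with $\sum_i c_i\le n$. We must choose disjoint clusters $S_1,\dots,S_p\subseteq V$ with $|S_i|=c_i$, maximizing the weight of the edges that lie within clusters.

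Hassin and Rubinstein [4] obtained the ratio $1/(2\sqrt2)$. The main theorem of their paper [5] gives the ratio $\frac38$ for a greedy algorithm when all sizes are divisible by 4, and it is extended there to a size-dependent ratio for all sizes at least 4. The proof decomposes each optimal cluster into perfect matchings, pools and re-sorts maximum matchings of the clusters, and compares them rank by rank with the greedy matching. A double-counting lemma bounds the weight of the output, and the extension also requires trimming the optimal clusters.

In Section 2 we prove the theorem and its extension for the same algorithm, with arbitrary tie-breaking and arbitrary completion of the clusters. No decomposition, auxiliary matching or trimming is needed. One lemma removes the weights, and it remains to bound the number of edges that $2t$ vertices can meet in a union of cliques.

Hassin and Rubinstein [6] later gave a randomized algorithm with expected ratio $\frac12-\frac3{c_p}$. Chen, Tanahashi and Sekiyama [2] obtained $\frac12-\frac2{c_p}+\frac1{c_p(c_p-1)}$ deterministically. These bounds concern other algorithms, and they are below $\frac38$ for $c_p=4,8,12$. The ratio $\frac12$ was known for equal sizes [3,5,7]. In Section 3 our lemma gives $\frac12$ for all sizes, a guarantee we have not seen stated before. Even for $p=1$, no larger constant is achievable in polynomial time if the planted clique problem is hard (see the argument attributed to Alon in [1, Section 3]).

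The ingredients of the lemma are known. Hassin, Rubinstein and Tamir [7] analyzed the greedy choice of edges for a single cluster by applying the triangle inequality to each chosen edge and the vertices chosen after it. We use their estimate in every cluster. Charging an edge to the first greedy edge that it meets is standard, and Zhang and Gionis [9] use it in a $\frac16$-approximation for a more general clustering problem. Summation by parts is the classical way to pass from weights to cardinalities in greedy analyses, as in [8]. What we add is the counting in Theorems 1 and 2, and the assignment rule of Section 3. The proofs below rely on no cited result.

Let $m=\lfloor n/2\rfloor$. A *greedy matching* is a sequence $e_1,\dots,e_m$ in which $e_j$ is a heaviest edge disjoint from $e_1,\dots,e_{j-1}$. We write $w_j=w(e_j)$ and $w_{m+1}=0$, so that $w_1\ge\cdots\ge w_{m+1}$. We fix an optimal solution $O_1,\dots,O_p$, of value $opt$, and call an edge *optimal* if it lies within some $O_i$. The value of the algorithm's solution is $apx$. A partly filled cluster $S_i$ has $c_i-|S_i|$ *vacancies*.

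## 2. The $\frac38$-approximation algorithm

All our algorithms start with empty clusters and scan $e_1,\dots,e_m$ in order. Each edge is either skipped or *placed*, meaning that both its ends are put in one cluster. After the scan, the remaining vacancies are filled with arbitrary unassigned vertices. For such an algorithm, define:

- $a_j=s-1$ if $e_j$ is placed in a cluster that had $s$ vacancies just before, and $a_j=0$ if $e_j$ is skipped;
- $b_j$, the number of optimal edges that share a vertex with $e_j$ but with none of $e_1,\dots,e_{j-1}$.

Let $A_t=a_1+\cdots+a_t$ and $B_t=b_1+\cdots+b_t$. Thus $B_t$ is the number of optimal edges that meet the $2t$ ends of $e_1,\dots,e_t$.

**Lemma 1.** *Let $\rho\ge0$. If $A_t\ge\rho B_t$ for $t=1,\dots,m$, then $apx\ge\rho\,opt$.*

**Proof.** Suppose that $e_j=(u,v)$ is placed. Then $a_j-1$ vertices $x$ join its cluster later, and each has $w(u,x)+w(v,x)\ge w_j$. These edges, together with $e_j$, weigh at least $a_jw_j$. No edge is counted twice, since its earlier end determines $j$. Hence $apx\ge\sum_j a_jw_j$.

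Every optimal edge meets the greedy matching, since at most one vertex is unmatched. If the first greedy edge it meets is $e_j$, then it was available when $e_j$ was chosen, so it weighs at most $w_j$. Hence $opt\le\sum_j b_jw_j$. Therefore
$$
apx-\rho\,opt\ \ge\ \sum_{j=1}^m(a_j-\rho b_j)w_j\ =\ \sum_{t=1}^m(A_t-\rho B_t)(w_t-w_{t+1})\ \ge\ 0.\qquad\square
$$

For sizes divisible by 4, Algorithm *Metric* of [5] places the first $c_1/4$ greedy edges in $S_1$, the next $c_2/4$ in $S_2$, and so on up to $S_p$. It skips the rest.

**Theorem 1** (Hassin and Rubinstein [5])**.** *If every $c_i$ is divisible by 4, then Algorithm Metric satisfies $apx\ge\frac38\,opt$.*

**Proof.** Fix $t$, and suppose that $t_i$ of the edges $e_1,\dots,e_t$ are placed in $S_i$. They contribute $(c_i-1)+(c_i-3)+\cdots+(c_i-2t_i+1)$ to $A_t$. Since $t_i\le c_i/4$,
$$
A_t=\sum_i t_i(c_i-t_i)\ \ge\ \frac34\sum_i c_it_i. \tag{1}
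$$
Suppose that $x_i$ of the $2t$ ends of $e_1,\dots,e_t$ lie in $O_i$. They meet at most $c_ix_i$ edges of $O_i$, and $O_i$ has at most $c_i^2/2$ edges altogether. Hence
$$
B_t\ \le\ \sum_i c_i\min\{x_i,c_i/2\}\ \le\ 2\sum_i c_it_i. \tag{2}
$$
For the last inequality, note that the middle sum distributes at most $2t$ units among the clusters, with cluster $i$ taking at most $c_i/2$ units worth $c_i$ each. As $c_1\ge\cdots\ge c_p$, the most valuable such distribution fills the clusters in order. This is how the algorithm distributes the $2t$ ends, so it gives $2t_i$ units to cluster $i$.

By (1) and (2), $A_t\ge\frac38B_t$, and Lemma 1 applies. $\square$

The extension in [5] to arbitrary sizes $c_i\ge4$ follows from the same count. Let
$$
k_i=\lfloor c_i/4\rfloor,\qquad f_i=\frac{c_i(c_i-1)}{4k_i},\qquad \beta=\min_i\frac{c_i-k_i}{2f_i}=\min_i\frac{2k_i(c_i-k_i)}{c_i(c_i-1)}.
$$
The algorithm now serves the clusters in non-increasing order of $f_i$ and places $k_i$ edges in $S_i$. Since $c_i-1\le f_i$ and $\binom{c_i}2=2k_if_i$, any $x_i$ vertices of $O_i$ meet at most $f_i\min\{x_i,2k_i\}$ of its edges. So (2) and (1) become
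$$
B_t\le\sum_i f_i\min\{x_i,2k_i\}\le2\sum_i f_it_i,\qquad A_t\ge\sum_i(c_i-k_i)t_i\ge2\beta\sum_i f_it_i .
$$
Lemma 1 gives $apx\ge\beta\,opt$. This is exactly the bound of [5], and $\beta\to\frac38$ as $c_p\to\infty$.

## 3. A $\frac12$-approximation algorithm

Lemma 1 suggests making $a_j$ as large as possible at each step. Algorithm *Vacancy* does so: it places each greedy edge in a cluster that currently has the most vacancies, and skips the edge if no cluster has at least two. For $p=1$ this is the greedy algorithm of [7]. The running time is $O(n^2\log n)$, the cost of sorting the edges.

**Theorem 2.** *For arbitrary cluster sizes, Algorithm Vacancy satisfies $apx\ge\frac12\,opt$.*

**Proof.** Label the positions of cluster $i$ by $c_i-1,c_i-2,\dots,0$, in the order in which they are filled. Let $d_1\ge d_2\ge\cdots$ list the labels of all the clusters, with multiplicity, followed by zeros.

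Any $x$ vertices of $O_i$ meet exactly $(c_i-1)+\cdots+(c_i-x)$ of its edges. So $B_t$ is the sum of the labels of at most $2t$ distinct positions, and
$$
B_t\le d_1+\cdots+d_{2t}.
$$

We claim that $a_j\ge d_{2j-1}$. This is clear if $d_{2j-1}=0$. Otherwise, note that at most $2j-2$ positions are filled when $e_j$ is scanned, so some position with label at least $d_{2j-1}$ is vacant. Its cluster has at least $d_{2j-1}+1\ge2$ vacancies. The algorithm places $e_j$ in a cluster with at least as many, which proves the claim.

Thus $2a_j\ge d_{2j-1}+d_{2j}$. Summing over $j\le t$ gives $2A_t\ge B_t$, and Lemma 1 applies. $\square$

## 4. A tight example

Example 4 of [5] shows that filling the clusters with consecutive blocks of a greedy matching can give a ratio of only $\frac38$ asymptotically. It does not apply to Algorithm *Vacancy*, which interleaves the clusters. The following instance shows that neither Theorem 1 nor Theorem 2 holds with a larger constant.

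**Example 1.** Let $p=1$ and let $c_1=c$ be divisible by 4. Let $V$ be the disjoint union of $X$, $Y$ and $Z$, where $|X|=|Y|=c$ and $|Z|=c/2$. Give weight 2 to the edges of one perfect matching of $X$ and to all edges within $Y$. Give weight 0 to the edges within $Z$, and weight 1 to all other edges. The triangle inequality holds, and the cluster $Y$ gives $opt=c(c-1)$.

The greedy matching may begin with the chosen matching of $X$. Algorithm *Vacancy* then returns $X$, of weight $\binom c2+\frac c2=\frac12c^2$. Algorithm *Metric* takes $c/4$ of these matching edges and may complete the cluster with $Z$, obtaining $\binom{c/2}2+\frac c4+\frac{c^2}4=\frac38c^2$. As $c\to\infty$, the two ratios tend to $\frac12$ and $\frac38$.

## References

[1] A. Borodin, A. Jain, H.C. Lee, Y. Ye, Max-sum diversification, monotone submodular functions and dynamic updates, arXiv:1203.6397.

[2] Z.-Z. Chen, R. Tanahashi, T. Sekiyama, Approximation algorithm for maximum triangle packing and metric maximum clustering, RIMS Kôkyûroku 1554 (2007).

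[3] T. Feo, M. Khellaf, A class of bounded approximation algorithms for graph partitioning, Networks 20 (1990) 181–195.

[4] R. Hassin, S. Rubinstein, Robust matchings, SIAM J. Discrete Math. 15 (2002) 530–537.

[5] R. Hassin, S. Rubinstein, Approximation algorithms for the metric maximum clustering problem with given cluster sizes, Oper. Res. Lett. 31 (2003) 179–184.

[6] R. Hassin, S. Rubinstein, An improved approximation algorithm for the metric maximum clustering problem with given cluster sizes, Inform. Process. Lett. 98 (2006) 92–95.

[7] R. Hassin, S. Rubinstein, A. Tamir, Approximation algorithms for maximum dispersion, Oper. Res. Lett. 21 (1997) 133–137.

[8] B. Korte, D. Hausmann, An analysis of the greedy heuristic for independence systems, Ann. Discrete Math. 2 (1978) 65–74.

[9] G. Zhang, A. Gionis, Maximizing diversity over clustered data, arXiv:2001.03050.
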